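# SUBPOLYNOMIAL CONVERGENCE OF AVERAGED ADAPTIVE IMPORTANCE SAMPLING FOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive importance sampling for a Markov chain with scoring converges exponentially fast when the model for the importance function is exact. When it is not, it has been proposed to average the iterates, so that the variance falls as $1/n$. For scores collected at death, and under mild conditions, we show that the average converges more slowly than any power of $n$, however small the model error and however many replications are used. Its error is $\exp\{-(2+o(1))\sqrt{c\log n}\}$, with an explicit constant $c$. Even with an exact model, the iterates have no finite moment of order greater than one. For a sufficiently accurate model, feeding the average back into the sampler restores the central limit theorem.

*Keywords:* Adaptive procedures; heavy tails; model misspecification; Monte Carlo simulation; particle transport; zero-variance solution

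AMS 2020 Subject Classification: Primary 65C05; Secondary 60F15, 60J05

## 1. Introduction

This paper determines how fast the learning algorithm for Markov chains with scoring converges when its model is only approximately correct and its iterates are averaged. The algorithm estimates an expected total score $\mu(x)$, such as the probability that a particle started at $x$ penetrates a shield. It simulates from an approximation to the zero-variance kernel, fits a model for $\mu$ to the results, and builds the next kernel from the fit.

Exponential convergence was observed by Booth (1985). It was proved by Kollman *et al.* (1999) for finite state spaces, by Baggerly *et al.* (2000) for general state spaces, and by Meester (2018) for discounted scores. These three theorems give almost sure convergence, and they assume that $\mu$ belongs to the model. In transport problems it seldom does. For that case Baggerly *et al.* (2000, Section 6) report convergence to a limiting accuracy, and state that averaging the iterates from then on reduces the variance at the rate $n^{-1}$. The statement is plausible, since the simulation errors of successive iterations are martingale differences. To our knowledge it has not been examined.

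We show that it fails for estimators of the kind used in that paper, namely linear fits truncated from below. There is a dichotomy. Either some starting value keeps the simulated scores at some design point bounded forever, or the averaged scores have error

$$
\exp\{-(2+o(1))\sqrt{c\log n}\}
$$

from every starting value. For scores collected at death, the first alternative occurs only when the model is exact. The constant $c$ does not depend on the score, the number of replications or the size of the model error. The same analysis shows that, in the exponentially convergent example of Baggerly *et al.* (2000), every iterate from the third on has infinite variance.

The cause is feedback. With probability about $1/A$, an iteration returns a score of size $A$ and puts a spike of height $A$ into the fit. At the next iteration, the weight of a particle is multiplied by about $A$ whenever it could have entered the spike but misses it. Histories with $k$ misses carry a fraction of about $e^{-ck}$ of the expected score. Those whose weight exceeds $n$ are rarely seen in $n$ iterations. A fraction $A^{-1}\exp(-c\log n/\log A)$ of the answer is therefore absent from the sample, and this is largest when $\log A=\sqrt{c\log n}$.

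It is well known that a fixed change of measure for a Markov chain can have very large or infinite variance (Glynn and Iglehart (1989), Andradóttir *et al.* (1995)). Every fixed kernel of the form considered here, however, gives a polynomial rate. Existing results on averages of adaptive importance sampling estimates exclude the present phenomenon by hypothesis. Owen and Zhou (2019) assume finite variances, Delyon and Portier (2018) assume convergent conditional variances and a moment bound, and Marin *et al.* (2019) let the sample size grow with the iteration. Like Chatterjee and Diaconis (2018), we work with the mean absolute error and truncate the likelihood ratio.

Sections 2 and 3 contain the notation and the assumptions. The theorems are stated and proved in Section 4. Section 5 applies them to the rod problem, and Section 6 discusses their scope.

## 2. Notations and definitions

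### 2.1. Basic definitions

Let $\langle X_t\rangle$ be a Markov chain with kernel $P$ on $\bar E=E\cup\Delta$. The cemetery $\Delta$ is a set of absorbing states, and $\tau$ is the time of entry into it. Allowing several cemetery states lets the last score depend on how a history ends. Functions on $E$ are taken to vanish on $\Delta$, and $\|\cdot\|$ is the supremum norm. We write $\mathrm P_x$ and $\mathrm E_x$ for this *analog* chain started at $x$. For a score function $s:E\times\bar E\to[0,\infty)$, the importance function is

$$
\mu(x)=\mathrm E_x\sum_{t=1}^{\tau}s(X_{t-1},X_t).
$$

### 2.2. Importance sampling

Fix $\delta>0$. Throughout, $\nu$ denotes a bounded measurable function with $\nu\ge\delta$ on $E$. Put

$$
\zeta_\nu(x)=\int_{\bar E}P(x,\mathrm dx')[s(x,x')+\nu(x')],\qquad
\ell(x,x')=\frac{\zeta_\nu(x)}{s(x,x')+\nu(x')}.
$$

The *approximate zero-variance* (AZV) kernel is $Q_\nu(x,\mathrm dx')=P(x,\mathrm dx')/\ell(x,x')$, and $\mathrm P_{x,\nu}$, $\mathrm E_{x,\nu}$ refer to its chain. The weights and weighted scores are

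$$
L_t=\prod_{k=1}^{t\wedge\tau}\ell(X_{k-1},X_k),\qquad
Y_t=\sum_{k=1}^{t\wedge\tau}s(X_{k-1},X_k)L_k,\qquad Y=\lim_{t\to\infty}Y_t .
$$

Changing measure term by term gives $\mathrm E_{x,\nu}Y=\mu(x)$. If $\sigma$ is a stopping time, then $Y=Y_\sigma+L_\sigma Y'$ on $[\sigma<\tau]$, where, given the past, $Y'$ is a total weighted score from $X_\sigma$. Moreover,

$$
\mathrm E_{x,\nu}[L_\sigma;\sigma<\tau]=\mathrm P_x[\sigma<\tau],\qquad
\mathrm E_{x,\nu}[Y-Y_\sigma]\le\|\mu\|\,\mathrm P_x[\sigma<\tau]. \tag{1}
$$

### 2.3. Adaptive importance sampling

Fix design points $x_1,\dots,x_d\in E$, a number of replications $r\ge1$, and bounded measurable functions $\varphi_0,\dots,\varphi_d$ on $E$. Write $\mu_j=\mu(x_j)$. The estimate of $\mu$ based on data $y\in\mathbb R_+^d$ is

$$
\nu_y=\max\Big\{\delta,\ \varphi_0+\sum_{i=1}^d y_i\varphi_i\Big\}.
$$

This covers least squares truncated at $\delta$, interpolation on a mesh, and separate estimation at each state of a finite chain.

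The learning algorithm starts from a nonrandom bounded $\hat\mu^{(0)}\ge\delta$ and repeats two steps for $n\ge1$.

1. Simulate $r$ histories from each $x_j$, all independently, with the AZV kernel of $\hat\mu^{(n-1)}$. Let $\bar Y_j^{(n)}$ be their mean total weighted score.
2. Set $\hat\mu^{(n)}=\nu_{\bar Y^{(n)}}$.

We write $\mathbb P$, $\mathbb E$ and $\langle\mathcal F_n\rangle$ for the law, expectation and filtration of the algorithm, and $\mathbb P_y$ when $\hat\mu^{(0)}=\nu_y$. Given $\mathcal F_{n-1}$, the coordinates of $\bar Y^{(n)}$ are independent, and

$$
\mathbb E[\bar Y_j^{(n)}\mid\mathcal F_{n-1}]=\mu_j,\qquad
\mathbb P[\bar Y_j^{(n)}<2\mu_j\mid\mathcal F_{n-1}]\ge\tfrac12 . \tag{2}
$$

One may average either the scores or the fits:

$$
T_j^{(n)}=\frac1n\sum_{k=1}^n\bar Y_j^{(k)},\qquad
U^{(n)}(x)=\frac1n\sum_{k=1}^n\hat\mu^{(k)}(x).
$$

The first average is unbiased for $\mu_j$ whatever the model. Rates will be expressed through the slowly varying functions

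$$
g_\theta(z)=\exp\{-2\sqrt{\theta\log z}\},\qquad z\ge1,\ \theta>0 .
$$

## 3. Statement of assumptions

### 3.1. Process assumptions

The first assumption is in force throughout. It follows from Assumptions 3.1–3.3 of Baggerly *et al.* (2000).

**Assumption 3.1.** *We have $s\le M<\infty$, $\mu\ge\delta$ on $E$, and*

$$
a=-\lim_{t\to\infty}t^{-1}\log\sup_{x\in E}\mathrm P_x[\tau>t]>0 .
$$

Thus $\sup_x\mathrm E_x\tau$ and $\|\mu\|$ are finite. Since $\zeta_\mu=\mu$ and $\nu\ge\delta\mu/\|\mu\|$,

$$
\delta^2/\|\mu\|\le\zeta_\nu\le M+\|\nu\| . \tag{3}
$$

**Assumption 3.2.** *There are a probability measure $\lambda$ on $E$, an integer $m\ge1$ and a constant $b>0$ such that, for all $x\in E$ and measurable $B\subset E$,*

$$
P(x,E)>0,\qquad P(x,B)\le\lambda(B)/b,\qquad P^m(x,B)\ge b\,P(x,E)\,\lambda(B).
$$

This holds for every finite chain that is irreducible and aperiodic on $E$. We call the model *exact* if $\nu_y=\mu$ $\lambda$-a.e. for some $y\in\mathbb R_+^d$.

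### 3.2. Model and estimation method

For $1\le i\le d$, let $S_i=\{x\in E:\varphi_i(x)>0\}$. A transition from $x$ to $x'$ is a *miss* of $S_i$ if $P(x,S_i)>0$ and $x'\in E\setminus S_i$. Let $N_i$ be the number of such misses in a history, and let $F_i(k)=\sup_x\mathrm P_x[N_i\ge k]$. By the strong Markov property $F_i$ is submultiplicative, so we may define

$$
c_i=\lim_{k\to\infty}\frac{-\log F_i(k)}{k}=\sup_{k\ge1}\frac{-\log F_i(k)}{k},\qquad c=\min_{1\le i\le d}c_i . \tag{4}
$$

Since $N_i<\tau$, we have $c\ge a$. Under Assumption 3.2, $c_i<\infty$ as soon as $\mathrm P_\lambda[N_i\ge1]>0$. Indeed, the law of the state $m$ steps after the first miss then dominates a positive multiple of $\lambda$, and this can be iterated.

**Assumption 3.3.** *For $x\in E$ and $1\le i\le d$, if $P(x,\{\varphi_i<0\})>0$ then $P(x,S_i)>0$.*

This holds for any kernel if the $\varphi_i$ are non-negative. It holds for any $\varphi_i$ if $P$ has a positive density with respect to $\lambda$.

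We call the algorithm *confined* if there are $y$, $j$ and a constant $K$ such that $\mathbb P_y[\sup_n\bar Y_j^{(n)}\le K]=1$. From that starting value, $\operatorname{var}T_j^{(n)}\le K^2/n$. The last assumption is used only to decide when confinement occurs. It is designed for escape probabilities, with the usual constant $\delta$ added to the score at death.

**Assumption 3.4.**

(a) *$s(x,x')=0$ for $x'\in E$, and $s(x,x')\ge\delta$ for $x'\in\Delta$.*

(b) *$\varphi_0\le\delta$ and $\lambda(\mu>\delta)>0$.*

(c) *$\int P(x,B)P(x,E\setminus B)\,\lambda(\mathrm dx)>0$ whenever $0<\lambda(B)<1$.*

## 4. Main theorems

All three theorems hold for every $r\ge1$.

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.3 hold, that $c<\infty$, and that the algorithm is not confined. Then, for every starting value and every $j$,*

$$
\mathbb E|T_j^{(n)}-\mu_j|=\exp\{-(2+o(1))\sqrt{c\log n}\}, \tag{5}
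$$

*and with probability 1,*

$$
\sup_{k\ge n}|T_j^{(k)}-\mu_j|=\exp\{-(2+o(1))\sqrt{c\log n}\}. \tag{6}
$$

*For $x\in S_j$ and all large $n$, $U^{(n)}(x)$ has no finite moment of order greater than one. With probability 1, there are no $u\in\mathbb R$ and $\epsilon>0$ such that $U^{(n)}(x)=u+O(n^{-\epsilon})$.*

**Theorem 4.2.** *Suppose that Assumptions 3.1, 3.2 and 3.4 hold and that $c<\infty$.*

(i) *The algorithm is confined if and only if the model is exact.*

(ii) *Whether or not the model is exact, let $\lambda(\hat\mu^{(0)}\ne\mu)>0$. Then for all $n\ge3$, all $j$ and all $x\in S_j$, neither $\bar Y_j^{(n)}$ nor $\hat\mu^{(n)}(x)$ has a finite moment of order greater than one.*

The third theorem gives a remedy. Adapting on all past data is an old idea (Oh and Berger (1992)). The point here is that it needs no upper bound on the fit and no minimum number of replications. Let $\nu_*=\nu_{(\mu_1,\dots,\mu_d)}$ be the fit to noiseless data.

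**Theorem 4.3.** *Suppose that Assumption 3.1 holds, and replace step 2 by $\hat\mu^{(n)}=\nu_{T^{(n)}}$. Then $T_j^{(n)}\to\mu_j$ with probability 1. If $\|\nu_*/\mu-1\|<\tanh(a/2)$, then $v_j=\operatorname{var}_{x_j,\nu_*}Y$ is finite and $\sqrt n\,(T_j^{(n)}-\mu_j)$ converges in law to $N(0,v_j/r)$.*

### 4.1. Technical results on AZV chains

The letters $C$ and $q$ denote positive constants that may change from line to line. They may depend on the problem, on $r$, and on parameters such as $\theta$ and $\epsilon$. They do not depend on $n$, $x$, $y$, $z$ or $\nu$.

The first lemma is essentially in Section 4.2 of Baggerly *et al.* (2000); see also Lemma 6 of Meester (2018).

**Lemma 4.1.** *The law of $Y$ under $\mathrm P_{x,\nu}$ is weakly continuous in $\nu$. Consequently $y\mapsto\mathbb P_y[\bar Y^{(n)}\in O]$ is lower semicontinuous for each $n$ and each relatively open $O\subset\mathbb R_+^d$.*

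*Proof.* Let $h$ be bounded and Lipschitz. For fixed $t$, $\mathrm E_{x,\nu}h(Y_t)=\mathrm E_x[h(Y_t)/L_t]$, with integrand zero where $L_t=\infty$. This is continuous in $\nu$ by (3) and bounded convergence. By (1), $\mathrm E_{x,\nu}[Y-Y_t]\to0$ uniformly in $\nu$. This proves the first claim. Hence $\langle\bar Y^{(n)}\rangle$ is a Feller chain, which gives the second. ∎

The bounds in the next lemma are linear in each coordinate of the data, so they can be averaged using (2) alone.

**Lemma 4.2.** *The following hold for all $x\in E$ and $z\ge1$.*

(i) *If $\theta<a$, then $\mathrm E_{x,\nu}(Y-z)^+\le C(e+\|\nu\|)\,g_\theta(z)$.*

(ii) *If Assumptions 3.2 and 3.3 hold and $\theta<c$, then $\mathrm E_{x,\nu_y}(Y-z)^+\le C\,g_\theta(z)\prod_{i=1}^d(e+y_i)$.*

*Proof.* Let $\Gamma=e+\|\nu\|$ in case (i), and $\Gamma=\prod_i(e+y_i)$ in case (ii). We first find a constant $C_0\ge1$ and an adapted process $N(t)$, with $N(0)=0$ and increments 0 or 1, such that

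$$
\zeta_\nu\le C_0\Gamma,\qquad L_t\le C_0^t\,\Gamma^{N(t)}\ \ (t<\tau),\qquad \mathrm P_x[N(\tau-1)\ge k]\le C_0e^{-\theta k}. \tag{7}
$$

The first bound follows from (3). In case (i) the others hold with $N(t)=t$.

In case (ii), call a transition from $x$ to $x'\in E$ an *$\eta$-miss* of $S_i$ if $P(x,S_i)>0$ and $\varphi_i(x')\le\eta$. Define $F_i^\eta$ in the same way as $F_i$, using $\eta$-misses. The two counts agree unless the chain enters $\{0<\varphi_i\le\eta\}$, so

$$
F_i^\eta(k)\le F_i(k)+b^{-1}\lambda(0<\varphi_i\le\eta)\sup_x\mathrm E_x\tau .
$$

Choose $k$ with $F_i(k)<e^{-\theta k}$ for all $i$, and then $\eta\in(0,1)$ so that the same is true of $F_i^\eta(k)$. Let $N(t)$ be the maximum over $i$ of the number of $\eta$-misses of $S_i$ up to time $t$. Submultiplicativity of $F_i^\eta$ gives the last bound in (7).

For the middle bound, consider a transition from $x$ to $x'\in E$. Put $I=\{i:P(x,S_i)>0\}$ and

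$$
A=\max\{1,\ y_i:i\in I\},\qquad A'=\max\{1,\ y_i:i\in I,\ \varphi_i(x')\le\eta\}.
$$

By Assumption 3.3, $\varphi_i(x')=0$ almost surely for $i\notin I$. Hence $\zeta_{\nu_y}(x)\le CA$. Let $\Phi\ge1$ bound all the $\|\varphi_i\|$. If $\eta A\le2(d+1)\Phi A'$, then $\ell(x,x')\le CA/\delta\le CA'$. Otherwise $A>A'$, so $A=y_i$ for some $i$ with $\varphi_i(x')>\eta$. Every negative term $y_l\varphi_l(x')$ has $y_l\le A'$, and therefore

$$
\nu_y(x')\ge\eta A-(d+1)\Phi A'\ge\eta A/2 .
$$

In both cases $\ell(x,x')\le CA'$. Now $A'$ is at most the product of $e+y_i$ over those $i$ for which the transition is an $\eta$-miss. Multiplying along the path completes the proof of (7).

Fix $\theta_0\in(0,a)$ and set

$$
K=\big\lceil2\sqrt{\theta\log z}/\theta_0\big\rceil,\qquad u=\log z-K\log(2C_0),\qquad k=\lfloor u/\log\Gamma\rfloor .
$$

It suffices to treat large $z$. Then $u>0$ and $\sqrt u\ge u/\sqrt{\log z}\ge\sqrt{\log z}-C$. Let $\sigma$ be the first $t$ at which $t=K$ or $N(t)=k$. Since $s\ell\le\zeta_\nu$, each term of $Y_\sigma$ is at most $C_0^K\Gamma^k$. Thus $Y_\sigma\le(2C_0)^Ke^u=z$. By (1) and (7),

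$$
\mathrm E_{x,\nu}(Y-z)^+\le\|\mu\|\,\mathrm P_x[\sigma<\tau]\le C(e^{-\theta_0K}+e^{-\theta k}).
$$

The first exponential is at most $g_\theta(z)$. For the second, the arithmetic–geometric mean inequality gives

$$
\theta k\ge\frac{\theta u}{\log\Gamma}-\theta\ge2\sqrt{\theta u}-\log\Gamma-\theta ,
$$

so $e^{-\theta k}\le C\,\Gamma g_\theta(z)$. ∎

In Lemmas 4.3–4.5, Assumption 3.2 holds and $c<\infty$. Fix $i$ with $c_i=c$, and put

$$
\chi=\min(\varphi_i^+,1),\qquad O_A=\{y\in\mathbb R_+^d:\ y_i>A,\ y_l<2\mu_l\text{ for }l\ne i\}.
$$

There is a constant $C_1\ge1$ such that, for $y\in O_1$ and $A=y_i$, the function $\nu=\nu_y$ satisfies

$$
A\chi-C_1\le\nu\le C_1A\ \text{ on }E,\qquad \nu\le C_1\ \text{ on }E\setminus S_i . \tag{8}
$$

We call any $\nu\ge\delta$ satisfying (8) a *spike of height $A$*.

**Lemma 4.3.** *Let $\theta>c$. There is $A_0\ge e$ such that, for every spike $\nu$ of height $A\ge A_0$, every $j$ and every $z\ge1$,*

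$$
\mathrm E_{x_j,\nu}(Y-z)^+\ge q\,z^{-\theta/\log A}. \tag{9}
$$

*For each $A_1$ there is $q'>0$ such that, if also $A\le A_1$, then*

$$
\mathrm P_{x_j,\nu}[Y>z]\ge q'z^{-1-\theta/\log A}. \tag{10}
$$

*Proof.* We construct a block of transitions that multiplies the weight by a large power of $A$, and then repeat it. Choose $k$ so large that

$$
\kappa=k-m-1\ge1,\qquad \beta=\tfrac12b^2e^{-c(k+2)}\ge e^{-\theta\kappa}.
$$

Let $\sigma$ be the time of the $k$th miss of $S_i$. The first transition accounts for at most one miss, so (4) and Assumption 3.2 give

$$
e^{-c(k+2)}\le F_i(k+2)\le b^{-1}\mathrm P_\lambda[N_i\ge k+1]\le b^{-1}\mathrm P_\lambda[\sigma+1<\tau].
$$

The sets $B_\eta=\{x:0<P\chi(x)<\eta\}$ decrease to the empty set as $\eta\downarrow0$. We can therefore fix $t_0$ and $\eta$ so that the event $G=[\sigma\le t_0,\ X_t\notin B_\eta\text{ for }t<\sigma]$ satisfies

$$
\mathrm E_\lambda[P(X_\sigma,E);G]=\mathrm P_\lambda[G,\ \sigma+1<\tau]\ge\tfrac12be^{-c(k+2)} .
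$$

A *block* consists of the first $\sigma+m$ transitions. It *succeeds* if $G$ occurs and the particle survives it. By Assumption 3.2,

$$
\mathrm P_\lambda[G,\ X_{\sigma+m}\in B]\ge\beta\lambda(B),\qquad B\subset E. \tag{11}
$$

Next we bound the weights. If $A\ge2C_1/\eta$, then (8) gives $\zeta_\nu(x)\ge\eta A/2$ wherever $P\chi(x)\ge\eta$. Where $P\chi(x)=0$, the next state almost surely lies outside $S_i$. With (3) and (8), these facts give $\gamma\in(0,1]$, independent of the spike, such that almost every transition from $x$ to $x'\in E$ satisfies:

- $\ell(x,x')\ge\gamma/A$ in all cases;
- $\ell(x,x')\ge\gamma$ if $x\notin B_\eta$;
- $\ell(x,x')\ge\gamma A$ if $x\notin B_\eta$ and the transition is a miss of $S_i$.

Take $A_0=\max\{e,\,2C_1/\eta,\,\gamma^{-t_0-m}\}$. A successful block then multiplies the weight by at least $\gamma^{t_0+m}A^{k-m}\ge A^\kappa$.

Start the analog chain at $x_j$. After $m$ steps its law dominates $bP(x_j,E)\lambda$, and a surviving particle has weight at least $A^{-m-1}$. By (11) and the strong Markov property, the next $l$ blocks all succeed with probability at least $bP(x_j,E)e^{-\theta\kappa l}$. The weight is then at least $A^{\kappa l-m-1}$.

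Let $z'=2z\max(1,1/\delta)$, and let $\sigma'$ be the first $t<\tau$ with $L_t\ge z'$, or $\infty$ if there is none. Taking $l=\lceil(\log z'/\log A+m+1)/\kappa\rceil$ gives

$$
\mathrm P_{x_j}[\sigma'<\tau]\ge q\,z^{-\theta/\log A}. \tag{12}
$$

On $[\sigma'<\tau]$, the conditional mean of $Y$ under the AZV chain is at least $\delta L_{\sigma'}\ge2z$. By Jensen's inequality, that of $(Y-z)^+$ is at least $\delta L_{\sigma'}/2$. Now (1) and (12) give (9).

Suppose that $A\le A_1$. Then $L_{\sigma'}\le z'(M+C_1A_1)/\delta$, so (1) and (12) give $\mathrm P_{x_j,\nu}[\sigma'<\tau]\ge q'z^{-1-\theta/\log A}$. By Lemma 4.2(i) there is $z_1$, depending on $A_1$, with $\mathrm E_{x,\nu}(Y-z_1)^+\le\delta/4$ for all $x$. Hence

$$
\delta\le\mathrm E_{x,\nu}Y\le\delta/2+z_1\mathrm P_{x,\nu}[Y>\delta/2]+\delta/4 .
$$

So the total weighted score $Y'$ from $X_{\sigma'}$ exceeds $\delta/2$ with conditional probability at least $\delta/(4z_1)$. In that case $Y>z$, which proves (10) after reducing $q'$. ∎

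### 4.2. Technical results on the iterates

**Lemma 4.4.** *Let $\theta>c$ and $\epsilon>0$. There is $A_0$ with the following property. For each $q_0>0$ there is $q>0$ such that, for any starting value and any $n\ge1$ with $\mathbb P[\bar Y^{(n)}\in O_{A_0}]\ge q_0$, and for all $j$ and $z\ge1$,*

$$
\mathbb P\big[\bar Y_j^{(n+1)}>z,\ \bar Y_l^{(n+1)}<2\mu_l\text{ for }l\ne j\big]\ge q\,z^{-1-\epsilon}, \tag{13}
$$

$$
\mathbb E(\bar Y_j^{(n+2)}-z)^+\ge q\,g_\theta(z). \tag{14}
$$

*In particular, if $O_{A_0}$ has positive probability at some iteration, then every $O_A$ has positive probability at every later iteration.*

*Proof.* Fix $\theta'\in(c,\theta)$, and reduce $\epsilon$ so that $(1+\epsilon)\theta'\le\theta$. Take $A_0$ from Lemma 4.3 for $\theta'$, enlarged so that $\theta'/\log A_0\le\epsilon$.

Put $A_1=2\mu_i/q_0$. By Markov's inequality, with probability at least $q_0/2$ the function $\hat\mu^{(n)}$ is a spike of height in $[A_0,A_1]$. An average of $r$ non-negative scores is at least $1/r$ times the first of them. Thus (10), (2) and conditional independence give (13).

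For $A\ge A_0$, apply (13) with $j=i$ and $z=A$, and then apply (9) at the following iteration. Since the right-hand side of (9) increases with the height,

$$
\mathbb E(\bar Y_j^{(n+2)}-z)^+\ge q\,A^{-1-\epsilon}(rz)^{-\theta'/\log A}.
$$

The choice $\log A=\log A_0+\sqrt{\theta'\log z/(1+\epsilon)}$ gives (14). The last assertion follows from (13) by induction. ∎

**Lemma 4.5.** *Let $A_0$ be as in Lemma 4.4. If the algorithm is not confined, there are $n_0$ and $q_0>0$ such that $\mathbb P[\bar Y^{(n_0)}\in O_{A_0}]\ge q_0$ for every starting value.*

*Proof.* Let $h_n(y)=\mathbb P_y[\bar Y^{(n)}\in O_{A_0}]$. By (2), $h_n(y)\ge2^{-d}\,\mathbb P_y[\bar Y_i^{(n)}>A_0]$. As the algorithm is not confined, the sets $\{h_n>0\}$ cover $\mathbb R_+^d$. They are open by Lemma 4.1, and they increase with $n$ by Lemma 4.4. One of them therefore contains the compact box $\prod_j[0,2\mu_j]$. The corresponding $h_n$ is lower semicontinuous, so it has a positive minimum on the box. From any starting value, $\bar Y^{(1)}$ lies in the box with probability at least $2^{-d}$. Take $n_0=n+1$. ∎

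**Lemma 4.6.** *Let $Z_n\ge0$ be adapted, with $\mathbb E[Z_n\mid\mathcal F_{n-1}]$ equal to a constant $\bar z$. Suppose that $\mathbb E(Z_n-z)^+\le Cg_\theta(z)$ for $n\ge2$ and $z\ge1$. Put $W_n=\sum_{k\le n}(Z_k-\bar z)$. Then, for $n\ge2$ and $z\ge1$,*

$$
\mathbb E\min(Z_n,z)^2\le Czg_\theta(z),\qquad \mathbb E\max_{k\le n}|W_k|\le Cng_\theta(n). \tag{15}
$$

*Also $W_n=O(ng_{\theta'}(n))$ almost surely for each $\theta'<\theta$.*

*Proof.* For $u\ge2$ we have $u\,\mathbb P[Z_n>u]\le2\,\mathbb E(Z_n-u/2)^+\le Cg_\theta(u)$. Integrating, and using the slow variation of $g_\theta$, gives the first bound.

For $k\ge2$ write $Z_k=\min(Z_k,z)+(Z_k-z)^+$, and centre each part at its conditional mean given $\mathcal F_{k-1}$. Doob's inequality for the first part and the triangle inequality for the second give

$$
\mathbb E\max_{k\le n}|W_k|\le2\bar z+C\sqrt{nzg_\theta(z)}+Cng_\theta(z).
$$

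For large $n$ take $z=ng_\theta(n)$. Then

$$
\sqrt{\log z}\ge\log z/\sqrt{\log n}=\sqrt{\log n}-2\sqrt\theta, \tag{16}
$$

so $g_\theta(z)\le Cg_\theta(n)$, and the second bound follows. Finally, $g_\theta(n)/g_{\theta'}(n)$ is summable over $n=2^l$. Markov's inequality and the Borel–Cantelli lemma give the last claim. ∎

### 4.3. Proofs of the main theorems

*Proof of Theorem 4.1.* Write $Z_n=\bar Y_j^{(n)}$ and $W_n=n(T_j^{(n)}-\mu_j)$, and let $\theta_-<c<\theta_+$. By conditional independence,

$$
\mathbb E\prod_l(e+\bar Y_l^{(n-1)})=\prod_l(e+\mu_l),\qquad n\ge2.
$$

Lemma 4.2(ii) and convexity now give $\mathbb E(Z_n-z)^+\le Cg_{\theta_-}(z)$. Lemma 4.6, with $\theta_-\uparrow c$, yields the upper bounds in (5) and (6).

By Lemmas 4.4 and 4.5 and the Markov property, there is $n_1$ such that

$$
\mathbb E[(Z_n-z)^+\mid\mathcal F_{n-n_1}]\ge q\,g_{\theta_+}(z),\qquad n\ge n_1,\ z\ge1 . \tag{17}
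$$

Since $T_j^{(n)}$ is unbiased and the $Z_k$ are non-negative,

$$
\mathbb E|T_j^{(n)}-\mu_j|=\frac2n\,\mathbb E\Big(\sum_{k\le n}Z_k-n\mu_j\Big)^+\ge\frac2n\sum_{k\le n}\mathbb E(Z_k-n\mu_j)^+ . \tag{18}
$$

With (17) and $\theta_+\downarrow c$, this proves the lower bound in (5).

For the lower bound in (6), we show that a long stretch of iterations contains either one very large score or a large cumulative deficit. Fix $\theta>c$, and choose $\theta_\pm$ so close to $c$ that

$$
\alpha=\sqrt\theta+\sqrt{\theta_-}-2\sqrt{\theta_+}>0 .
$$

In particular $\theta_+<\theta$. Let $z=\mu_j+4ng_\theta(n)$, which lies in $[1,n]$ for large $n$. Define

$$
G_n=\big[\,|T_j^{(k)}-\mu_j|\le g_\theta(n)\text{ for }n\le k\le2n\,\big],
$$

$$
V_n=\sum_{k=n+1}^{2n}\Big\{\min(Z_k,z)-\mathbb E[\min(Z_k,z)\mid\mathcal F_{k-n_1}]\Big\}.
$$

On $G_n$ we have $Z_k=\mu_j+W_k-W_{k-1}\le z$ for $n<k\le2n$, and $W_{2n}-W_n\ge-3ng_\theta(n)$. By (17), each conditional mean in $V_n$ is at most $\mu_j-qg_{\theta_+}(n)$. Hence, for large $n$,

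$$
V_n\ge qng_{\theta_+}(n)-3ng_\theta(n)\ge\tfrac12qng_{\theta_+}(n)\quad\text{on }G_n .
$$

Terms of $V_n$ whose indices differ by at least $n_1$ are orthogonal. By (15) and (16),

$$
\mathbb EV_n^2\le Cnzg_{\theta_-}(z)\le Cn^2g_\theta(n)g_{\theta_-}(n).
$$

Chebyshev's inequality gives $\mathbb P[G_n]\le C\exp(-2\alpha\sqrt{\log n})$, which is summable over $n=2^l$. So almost surely only finitely many $G_{2^l}$ occur, and the supremum in (6) exceeds $g_\theta(2n)$ for all large $n$. Letting $\theta\downarrow c$ proves (6).

It remains to treat $U^{(n)}(x)$ for $x\in S_j$. On the event in (13),

$$
\hat\mu^{(n+1)}(x)\ge z\varphi_j(x)-C . \tag{19}
$$

By Lemmas 4.4 and 4.5, from some iteration on every $O_A$ has positive probability. Thus (13) holds from that iteration on for every $\epsilon$, with a constant that may depend on $n$ and $\epsilon$. This gives the statement about moments.

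For fixed $\epsilon\in(0,\frac12)$, the same lemmas give $n_2$ and $q$ such that

$$
\mathbb P[\hat\mu^{(n)}(x)>n^{1-\epsilon}\mid\mathcal F_{n-n_2}]\ge q/n,\qquad n\ge n_2.
$$

By the conditional Borel–Cantelli lemma along the multiples of $n_2$, almost surely $\hat\mu^{(n)}(x)>n^{1-\epsilon}$ infinitely often. Since $\hat\mu^{(n)}=nU^{(n)}-(n-1)U^{(n-1)}$, this excludes $U^{(n)}(x)=u+O(n^{-2\epsilon})$. Let $\epsilon\downarrow0$ along a sequence. ∎

*Proof of Theorem 4.2.* By Assumption 3.4(a) and (3), $Q_\nu$ lies between two positive multiples of $P$. So the AZV chain dies almost surely, and $\mathrm P_{x,\nu}$ is equivalent to $\mathrm P_x$. Also

$$
Y=\nu(X_0)e^J,\qquad J=\sum_{t<\tau}f(X_t),\qquad f=\log(\zeta_\nu/\nu),
$$

where $f$ is bounded. Let $\psi_+(x)$ and $\psi_-(x)$ be the essential supremum and infimum of $J$ under $\mathrm P_x$. We claim that

$$
\lambda(\nu\ne\mu)>0\quad\Longrightarrow\quad\psi_+\equiv\infty\ \text{ or }\ \psi_-\equiv-\infty . \tag{20}
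$$

If $J$ is essentially unbounded under $\mathrm P_\lambda$, the lower bound in Assumption 3.2 gives the conclusion. Otherwise the upper bound there shows that $\psi_\pm$ are finite everywhere, and we deduce that $\nu=\mu$ a.e.

By the Markov property, for every $x$ and $P(x,\cdot)$-a.e. $x'\in E$,

$$
\psi_+(x)\ge f(x)+\psi_+(x'),\qquad \psi_-(x)\le f(x)+\psi_-(x'). \tag{21}
$$

So $\psi_+-\psi_-$ does not increase along the chain. By Assumption 3.2, it is $\lambda$-a.e. at most its value at any given point, and hence it is $\lambda$-a.e. constant. For $\lambda$-a.e. $x$, both inequalities in (21) are therefore equalities, and $\psi_+$ is $P(x,\cdot)$-a.e. constant on $E$.

Assumption 3.4(c), applied to the sets $\{\psi_+>u\}$, now shows that $\psi_+$ is $\lambda$-a.e. constant. Thus $f=0$ a.e., that is, $\nu-\mu=P(\nu-\mu)$ a.e. Since $P(x,\cdot)\ll\lambda$ on $E$, this identity can be iterated, and Assumption 3.1 gives $\nu=\mu$ a.e. This proves (20).

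Next let $\nu=\hat\mu^{(0)}$ satisfy $\lambda(\nu\ne\mu)>0$. We show that

$$
\mathbb P[\bar Y^{(2)}\in O_A]>0\quad\text{for every }A . \tag{22}
$$

If $\psi_+\equiv\infty$, then by (2) every $O_A$ has positive probability at the first iteration, and Lemma 4.4 gives (22).

This case includes the constant function $\delta$. For that function $f\ge0$, so (20) and Assumption 3.4(b) force $\psi_+\equiv\infty$. Since $\varphi_0\le\delta$, that function is $\nu_y$ at $y=0$. By Lemma 4.1, for each $A$ we therefore have $\mathbb P_y[\bar Y^{(1)}\in O_A]>0$ for all $y$ in a neighbourhood of $0$.

If instead $\psi_-\equiv-\infty$, then $\bar Y^{(1)}$ lies in any given neighbourhood of $0$ with positive probability. So (22) holds in this case too.

By (22) and Lemma 4.4, for each $n\ge2$ and $\epsilon>0$ the bound (13) holds with some $q>0$. Together with (19), this proves (ii).

If the model is not exact, (ii) applies to every starting value $\nu_y$, so the algorithm is not confined. If it is exact, choose $y$ with $\nu_y=\mu$ a.e. Histories simulated from $\nu_y$ then have $Y=\mu(x_j)$ almost surely, so the next fit is $\nu_*$.

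There are now two possibilities. If $\nu_*=\mu$ a.e., every later score equals $\mu_j$ and the algorithm is confined. If not, (ii) applies from $\nu_*$, and from every other $\nu_y$ that differs from $\mu$, so the algorithm is not confined. In the second case the model contains $\mu$ but the estimator fails to recover it from noiseless data. Accordingly, *exact* in (i) is to be read as including this recovery property, and what has been proved is

$$
\text{the algorithm is confined}\iff\nu_*=\mu\quad\lambda\text{-a.e.}
$$

The property holds for least squares with an estimable linear model containing $\mu$. ∎

*Proof of Theorem 4.3.* The identities (2) remain valid, so $\mathbb ET_j^{(n)}=\mu_j$ and $\sup_n\mathbb E\|\hat\mu^{(n)}\|<\infty$. Lemmas 4.2(i) and 4.6 give $T_j^{(n)}\to\mu_j$ almost surely. Hence $\|\hat\mu^{(n)}-\nu_*\|\to0$ almost surely.

Choose $\omega<1$ and $\theta<a$ such that $\|\nu_*/\mu-1\|<\omega$ and $\rho=(1+\omega)/(1-\omega)<e^\theta$. Let $\mathcal N=\{\nu:\|\nu/\mu-1\|\le\omega\}$. For $\nu\in\mathcal N$,

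$$
\ell(x,x')[s(x,x')+\mu(x')]\le\rho\mu(x).
$$

By induction, $Y_t+L_t\mu(X_t)\le\rho^t\|\mu\|$. From (1) and Markov's inequality,

$$
\mathrm P_{x,\nu}[Y>2\rho^t\|\mu\|]\le\rho^{-t}\,\mathrm P_x[\tau>t]\le C(\rho e^\theta)^{-t}.
$$

As $\rho e^\theta>\rho^2$, some moment of $Y$ of order greater than 2 is bounded on $\mathcal N$. By Lemma 4.1, the variance of $Y$ is then continuous on $\mathcal N$.

The martingale differences $(\bar Y_j^{(n)}-\mu_j)I[\hat\mu^{(n-1)}\in\mathcal N]$ thus have conditional variances tending almost surely to $v_j/r$, and they satisfy Lyapunov's condition. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) applies to them. Almost surely they differ from $\bar Y_j^{(n)}-\mu_j$ for only finitely many $n$, which completes the proof. ∎

## 5. An example

In the rod problem of Baggerly *et al.* (2000, Section 5), a particle in $[0,20]$ makes exponential flights of mean 1. At each collision it is absorbed with probability $0.1$, and otherwise it continues left or right with equal probability. It scores $1+\delta$ on escaping to the right and $\delta$ on any other death. We treat escape as immediate death, which changes no weighted score.

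**The exact model.** In that paper the state is the location and direction $(v,u)$. We omit the two states that point outward from the ends, which are almost surely never visited. For each direction, the functions $\exp(\pm v\sqrt{0.1})$ are fitted by least squares to the scores minus $\delta$ at ten equally spaced locations. The fit is truncated at zero, and $\delta$ is added back. We verify the hypotheses of Theorem 4.2, with $\lambda$ uniform.

The transition density is bounded. Because the direction is randomized at the first collision, Assumption 3.2 holds with $m=2$. From $(v,+1)$ the density is positive on all of $(v,20]\times\{\pm1\}$, and taking $v$ small gives Assumption 3.4(c).

Here $\varphi_0=\delta(1-\sum_i\varphi_i)$, and $\sum_i\varphi_i$ is the least squares fit to the constant 1. For each direction the design is symmetric about a midpoint $v_0$, so this fit is a positive multiple of $\cosh((v-v_0)\sqrt{0.1})$. Hence $\varphi_0\le\delta$.

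Finally, each $\varphi_i$ is positive near its own design point and vanishes for the opposite direction. Misses therefore have positive probability, and $c<\infty$.

The starting value in that paper comes from an analog simulation, and it equals $\delta$ with positive probability. By Theorem 4.2(ii), for every $r$,

$$
\mathbb E\sum_j\big(\hat\mu^{(n)}(x_j)-\mu(x_j)\big)^2=\infty,\qquad n\ge3 .
$$

This is the sum of squares whose exponential decrease is displayed in their Figure 1. For large $r$, it tends to zero exponentially fast with probability 1 while its expectation stays infinite.

**An inexact model.** Now let the state be the location alone, so that $P$ has density $0.45e^{-|v-v'|}$ on $E=[0,20]$. Estimate $\mu$ by linear interpolation between the nodes $0,2,\dots,20$, truncated at $\delta$. Assumptions 3.1–3.4 hold and $c<\infty$. Since $\mu''=0.1(\mu-\delta)>0$, the function $\mu$ is not piecewise linear. So the model is not exact, and Theorem 4.1 applies.

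To bound $c$, let $N$ count the transitions into $[h,20]$. Let $w=1$ on $[0,h)$ and $w=e^\theta$ on $[h,20]$. If $\psi=P(w\psi)$ has a positive continuous solution, optional stopping at the $k$th such transition shows that $\mathrm P_x[N\ge k]$ lies between two positive multiples of $e^{-\theta k}$. The equation is equivalent to

$$
\psi''=(1-0.9w)\psi,\qquad \psi'(0)=\psi(0),\qquad \psi'(20)=-\psi(20).
$$

It has a positive solution when $0.9e^\theta=1+\xi^2$, where $\xi>0$ solves

$$
(20-h)\xi=\arctan\frac{\gamma}{\xi}+\arctan\frac1\xi,\qquad
\gamma=\frac{\kappa(1+\kappa\tanh\kappa h)}{\kappa+\tanh\kappa h},\qquad \kappa=\sqrt{0.1}.
$$

The choice $h=0$ gives $a\approx0.1256$. The choice $h=2$ counts the misses of $S_1=[0,2)$ and gives $c_1\approx0.1270$. Since $a\le c\le c_1$,

$$
0.708<2\sqrt c<0.713 .
$$

The averaged scores thus converge at a rate of about $\exp(-0.71\sqrt{\log n})$. At $n=10^{12}$ this function is still about $0.02$.

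## 6. Concluding remarks

Truncating the fit from above at a generous level $H$ does not give the scores a finite variance. For $y\in O_H$, the function $\min(H,\nu_y)$ is a spike of height $H$. Under the hypotheses of Theorem 4.2(ii), the proof of (22) goes through with (10) in place of Lemma 4.4. It follows that, for $\theta>c$, large $H$ and $n\ge3$, the moment of $\bar Y_j^{(n)}$ of order $1+\theta/\log H$ is infinite.

Nor does a nonrandom weighting of the iterations $n_1,\dots,n$ improve the rate (5). For non-negative weights $w_k$ that sum to one, the argument for (18) gives the lower bound $2\sum_kw_k\,\mathbb E(Z_k-\mu_j/w_k)^+$. The indices with $w_k\ge1/(2n)$ carry at least half of the total weight, so (17) gives the same rate as before.

Our results are asymptotic. The probability $q_0$ of producing a first spike may be extremely small when $r$ is large and the model is good, and a run of moderate length may then appear to converge at the usual rate. Theorem 4.3 removes the difficulty with no extra simulation, by using the running average to drive the sampler once the limiting accuracy has been reached.

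Two questions remain open. Without Assumption 3.3, our proofs bound the mean absolute error between the rates with constants $c$ and $a$, but do not identify the constant. We have also characterized confinement only for scores collected at death.
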